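\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{procedure}[definition]{Procedure}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\jet}{\operatorname{jet}}

\title{A Short Proof of Near-Optimality for Dispersive Forward
Tree Search: Chains, Coverage, and Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For differentially flat systems with sufficiently dispersive
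commands, Deshpande and How proved that a dominance-pruned forward
tree, of size polynomial in the horizon, contains a near-optimal
trajectory. Their theorem assumes Lipschitz costs and constraints
that decompose over time, and compares against smooth trajectories
with margins in the input and the constraints. This paper gives a
shorter proof under the same hypotheses, with no loss in any
constant. We consider chains of rollouts, which continue from the
surviving node of a cell whenever they are pruned. Chains cover the
comparison class, by an argument that involves no cost. The best
leaf of the tree is a best chain, by an argument that involves no
geometry. These two facts and a count of cells give the theorem, and
the first also gives the coverage and optimality theorems for the
unpruned tree. Under the same assumptions on the system, commands,
and constraints, we obtain horizon-independent gaps for discounted
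sums and running extrema of Lipschitz window costs, and an
arrival-time bound against trajectories that enter the goal with a
margin.
\end{abstract}

\section{Introduction}

This paper concerns the deterministic guarantee behind Dispersive
Forward Tree search, the kinodynamic planner of \citet{dh}. The
planner applies a finite set of commands at every node of a tree.
At each depth, it keeps only the cheapest node in each cell of a
grid. The main result about this search, Sparse Tree Optimality
\citep[Theorem~5.17]{dh}, applies to flat systems with recursively
aggregated Lipschitz costs and separating Lipschitz constraints. It
states that, for small enough command dispersion $\delta$ and cell
width $s$, a tree of size polynomial in the horizon holds a feasible
trajectory whose cost exceeds a robust optimum by $O(\delta+s)$.

The difficulty is that pruning can remove every branch near a given
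reference trajectory. \citet{dh} therefore argue twice. For the
complete tree, they prove coverage by an induction and deduce
optimality by a limiting argument. For the pruned tree, they run a
second induction, which carries a growing cost budget alongside the
state error, and then a second limiting argument.

We observe that coverage survives pruning if a pruned branch is
allowed to continue from the node that displaced it. We call the
resulting sequence of rollouts a \emph{chain}. A chain has small
jumps and need not be executable. It does have a cost, and the tree
always holds an executable branch that costs no more. One coverage
argument then serves both trees.

Our contributions are the following.

\smallskip\noindent$\bullet$~\textbf{A shorter proof.}
We prove Theorem~5.17 of \citet{dh} at full strength, together with
their Theorems~5.10 and~5.11 on the complete tree. The proof has one
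geometric construction with one invariant, takes no subsequences,
and invokes none of their lemmas.

\smallskip\noindent$\bullet$~\textbf{Wider scope.}
The pruning step needs only monotonicity of the cost. With the other
hypotheses unchanged, this removes the horizon from the gap for
discounted sums and running extrema of Lipschitz window costs. It
also bounds the arrival time, a cost that need not be continuous,
against references that enter the goal with a margin.

\smallskip
Section~\ref{sec:related} discusses earlier work and what we take
from it. Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the
notation and the problem. Section~\ref{sec:search} states the
results, and Appendix~\ref{app:proofs} proves them.

\section{Related Work}
\label{sec:related}

We draw on two lines of work, one in motion planning and one in
dynamic programming.

\subsection{Guarantees for Forward Propagation}

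\citet{li} analyze the sparse planner SST by advancing through a
sequence of balls along a robust reference. \citet{paden} compare
costs within state-space cells and prove convergence as the
resolution grows. The finite-sample theorem treated here is due to
\citet{dh}. It is restated for additive costs by \citet{deh}, and we
know of no earlier proof by a different route.

We keep the local steps of the original proof, and give each in
full. They are the correction of a state error by a Hermite
polynomial, whose norm is the constant in the theorem, the check that
a nearby rollout meets the constraints, and the count of grid cells.
The simplification lies in the treatment of pruning and cost.

The observation closest to ours is that of \citet{mfa,mfb}. They show
that cheap nodes can crowd out every trajectory near the reference,
and note that the sampled segments in a near-optimality proof need
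neither connect nor be retained. Their proofs are asymptotic and
carry near-optimal nodes through the induction. We instead assign a
cost to the disconnected sequence itself, which takes the cost out of
the geometric induction.

\subsection{Dynamic Programming and Discontinuous Paths}

That monotonicity makes dynamic programming exact is classical
\citep{karp}, and Lemma~\ref{lem:dom} is an instance of this
principle. Keeping one state per cell is the trimming technique of
approximation schemes \citep{ibarra,woeginger}. Sequences of motion
primitives with bounded jumps are searched by db-A\textsuperscript{*}
\citep{hoenig} and then repaired by an optimizer. Our chains occur
only in the analysis and need no repair. Bounding an arrival time by
shrinking the goal, as in Corollary~\ref{cor:monotone}(iii), is
familiar from symbolic control \citep{girard}.

\section{Preliminaries}
\label{sec:prelim}

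\subsection{Curves and Jets}

Fix positive integers $R=(r_1,\dots,r_d)$ and let $|R|=\sum_i r_i$.
A \emph{curve} on a compact interval $I$ is a map $z:I\to\R^d$ with
$z_i\in W^{r_i,\infty}(I)$. With $|\cdot|$ the maximum norm on
vectors, write
\[
  \jet z=\bigl(z_i,\dot z_i,\dots,z_i^{(r_i-1)}\bigr)_{i=1}^d,
  \qquad
  z^{(R)}=\bigl(z_i^{(r_i)}\bigr)_{i=1}^d,
  \qquad
  \|z\|_I=\sup_{t\in I}|\jet z(t)|.
\]
Thus $\|z-z'\|_I$ is the Sobolev metric of \citet{dh}. Lipschitz
constants of functionals of curves refer to this metric. A curve is
\emph{$M$-smooth} if $|z_i^{(j)}|\le M$ almost everywhere for all $i$
and $1\le j\le r_i$.

\subsection{Hermite Interpolation}

For $\eta\in\R^{|R|}$, let $Q_\eta$ be the polynomial curve with
$\deg Q_{\eta,i}\le 2r_i-1$ and
\[
  \jet Q_\eta(0)=\eta,\qquad \jet Q_\eta(1)=0 .
\]
This square linear system has a unique solution, since a nonzero
polynomial of degree below $2r_i$ cannot have two zeros of order
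$r_i$. As $Q_\eta$ is linear in $\eta$, there is a constant
$C_B\ge1$, depending only on $R$, with
\begin{equation}
\label{eq:hermite}
  \bigl|Q_{\eta,i}^{(j)}(t)\bigr|\le C_B|\eta|,
  \qquad 1\le i\le d,\quad 0\le j\le r_i,\quad t\in[0,1].
\end{equation}
This is the constant $C_B$ of \citet{dh}.

\section{Problem Formulation}
\label{sec:problem}

Consider a system $\dot x=f(x,u)$ with inputs in a compact set
$U\subset\R^m$, an initial state $x_{\mathrm{init}}$, and an integer
horizon $K\ge1$. The problem is to minimize a cost $J$ over the
trajectories on $[0,K]$ from $x_{\mathrm{init}}$ that are
\emph{feasible}, meaning that $g\ge0$ for every predicate $g$ in a
family $\G$. The intervals $I_k=[k,k+1]$, $0\le k<K$, are the
\emph{windows}.

\subsection{Assumptions}

Fix $M>0$. Throughout, we make the standing assumptions of
\citet[Sections~4.1 and~5.3]{dh}.

\smallskip
(i) \textbf{Regularity:} A control with values in $U$ and an initial
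state determine a unique trajectory.

(ii) \textbf{Flatness with observable jet:} There are an output
$z=h(x)\in\R^d$ and maps $\Xi,\Psi_x,\Psi_u$ such that, along
trajectories,
\[
  \jet z=\Xi(x),\qquad x=\Psi_x(\jet z),\qquad
  u=u[z]:=\Psi_u\bigl(\jet z,z^{(R)}\bigr).
\]
Conversely, a curve $z$ with $u[z]\in U$ almost everywhere is the
output of the trajectory driven by $u[z]$ from $\Psi_x(\jet z(0))$.

(iii) \textbf{Lipschitz input map:} The map $\Psi_u$ is
$L_\Psi$-Lipschitz in the maximum norm on the values of
$(\jet z,z^{(R)})$ allowed by $2M$-smoothness.

\subsection{Flat Reformulation}

By (ii), we may identify a trajectory with its output curve and write
$J(z)$ and $g(z)$. Fix $\varepsilon\in(0,L_\Psi M]$ and set
\[
  U^\varepsilon=\{u: u+[-\varepsilon,\varepsilon]^m\subseteq U\},
  \qquad
  M'=M+\frac{\varepsilon}{2L_\Psi},
  \qquad
  c_B=\frac1{2L_\Psi C_B}.
\]
Let $\Zc^\varepsilon_M$ be the class of $M$-smooth curves $z$ with
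$u[z]\in U^\varepsilon$ almost everywhere. By (ii), its members with
initial jet $\Xi(x)$ are exactly the outputs of the control class
$\mathcal U^\varepsilon_M(x)$ of \citet{dh}.

A \emph{reference} is a curve $z\in\Zc^\varepsilon_M$ on $[0,K]$ with
$\jet z(0)=\Xi(x_{\mathrm{init}})$. It is \emph{$\gamma$-robust} if
$g(z)\ge\gamma$ for all $g\in\G$. The search is measured against
\[
  J^*_{M,\gamma,\varepsilon}
  =\inf\{J(z): z\text{ is a $\gamma$-robust reference}\}.
\]

\section{Dispersive Tree Search: Chains and Optimality}
\label{sec:search}

\subsection{Overview of Results}

Let $p^*$ be the cheapest leaf of the pruned tree and let $z$ be a
robust reference. We find a chain $\y$ within a distance
$E=O(\delta+s)$ of $z$ (Theorem~\ref{thm:cover}), and then
\[
  J(p^*)\;\le\;J(\y)\;\le\;J(z)+L_JE .
\]
The first inequality is dominance (Lemma~\ref{lem:dom}) and the
second is the Lipschitz property of the cost. The subsections below
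define the objects and give the precise hypotheses.

\subsection{Dispersive Local Sampling}

A \emph{command} is a measurable map $w:[0,1]\to\R^d$, and $\A$ is a
finite set of commands. The \emph{rollout} of $w\in\A$ from a state
$x$ on the window $I_k$ is the curve $y$ with $\jet y(k)=\Xi(x)$ and
$y^{(R)}=w(\cdot-k)$. The command and its rollout are \emph{accepted}
if $u[y]\in U$ almost everywhere.

\begin{definition}[Dispersion]
\label{def:disp}
The set $\A$ is \emph{$\delta$-dispersive} if, for every state $x$
and every $v\in\Zc^{\varepsilon/2}_{M'}$ on $I_k$ with
$\jet v(k)=\Xi(x)$, some accepted rollout $y$ from $x$ satisfies
$\|y-v\|_{I_k}\le\delta$.
\end{definition}

The system is autonomous, so the choice of $k$ is immaterial. In the
terms of \citet{dh}, this is dispersion over
$\mathcal U^{\varepsilon/2}_{M'}(x)$ at every state $x$.

A \emph{node} $p$ of depth $k$ is a trajectory on $[0,k]$ formed by
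$k$ successive accepted rollouts from $x_{\mathrm{init}}$. Its
terminal jet is $\xi(p)$. An accepted rollout $y$ from its terminal
state extends it to a \emph{child} $p\oplus y$. The \emph{root} is
the node of depth $0$, and a \emph{leaf} is a node of depth $K$. The
\emph{complete tree} consists of all nodes of depth at most $K$.

\subsection{Dominance Pruning and Chains}

\begin{definition}[Costs and predicates]
\label{def:cost}
Let $\y=(y_0,\dots,y_{K-1})$ be a sequence of trajectory pieces on
the windows $I_0,\dots,I_{K-1}$, which need not join. Given
$\sigma_0\in\R$ and real-valued maps $\varrho_k$ and $\varphi$, put
\begin{equation}
\label{eq:cost}
  \Sigma_0(\y)=\sigma_0,\qquad
  \Sigma_{k+1}(\y)=\varrho_k\bigl(\Sigma_k(\y),y_k\bigr),\qquad
  J(\y)=\varphi\bigl(\Sigma_K(\y)\bigr).
\end{equation}
We regard a trajectory as the sequence of its restrictions to the
windows.

(i) A cost of the form \eqref{eq:cost} is \emph{monotone} if
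$\varphi$ and all the maps $\varrho_k(\cdot,y)$ are nondecreasing.

(ii) A monotone cost is \emph{recursively aggregated} if $\varphi$ is
$L_\varphi$-Lipschitz and
\begin{equation}
\label{eq:lip}
  |\varrho_k(\sigma,y)-\varrho_k(\sigma',y')|
  \le|\sigma-\sigma'|+L\|y-y'\|_{I_k}.
\end{equation}
In this case we set $L_J=L_\varphi KL$.

(iii) The predicates \emph{separate} if each $g\in\G$ has the form
$g(z)=\min_k g_k(z|_{I_k})$ with $L_\G$-Lipschitz maps $g_k$.
\end{definition}

Parts (ii) and (iii) are Definition~5.14 of \citet{dh}, with their
two estimates on $\varrho_k$ combined in \eqref{eq:lip}. Since
$\Sigma_k$ reads only the first $k$ windows, it is defined on nodes
of depth $k$. The following is their Procedure~5.16.

\begin{procedure}[Dominance pruning]
\label{proc:prune}
Let the cost be monotone, let the predicates separate, and let $s>0$.
The layer $V_0$ holds the root. A child $p\oplus y$ of $p\in V_k$ is
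a \emph{candidate} if $y$ is $2M$-smooth and $g_k(y)\ge0$ for all
$g\in\G$. Group the candidates $c$ by their cells
$\lfloor\xi(c)/s\rfloor\in\mathbb Z^{|R|}$. In each group keep one
minimizer of $\Sigma_{k+1}$. These \emph{survivors} form $V_{k+1}$,
and the \emph{pruned tree} is $V_0\cup\dots\cup V_K$.
\end{procedure}

Write $[c]$ for the survivor in the cell of a candidate $c$ of depth
$k+1$. Then
\begin{equation}
\label{eq:survivor}
  \bigl|\xi([c])-\xi(c)\bigr|\le s,
  \qquad
  \Sigma_{k+1}([c])\le\Sigma_{k+1}(c).
\end{equation}
We use the same notation for the complete tree. There every child is
a candidate, $[c]=c$, and $s=0$, and no structure is required of the
cost or the predicates.

\begin{definition}[Chain]
A \emph{chain} of either tree is a sequence of rollouts
$\y=(y_0,\dots,y_{K-1})$ for which the recursion
\[
  p_0=\text{root},\qquad p_{k+1}=[\,p_k\oplus y_k\,]
\]
is defined, that is, each $p_k\oplus y_k$ is a candidate.
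\end{definition}

Every leaf is a chain, because a survivor $c$ has $[c]=c$. The
complete tree has no other chains. The pruned tree may have many
more, but none of them is cheaper than its best leaf.

\begin{lemma}[Dominance]
\label{lem:dom}
In the pruned tree of Procedure~\ref{proc:prune}, every chain $\y$
ends at a leaf $p_K$ with $J(p_K)\le J(\y)$.
\end{lemma}

\subsection{Coverage and Optimality}

All the results below assume that
\begin{equation}
\label{eq:hyp}
  \A\text{ is $\delta$-dispersive}
  \qquad\text{and}\qquad
  \delta+s\le c_B\,\varepsilon .
\end{equation}
They are stated in terms of the radius
\[
  E:=\delta+C_B(\delta+s)\;\le\;(C_B+1)(\delta+s).
\]

\begin{theorem}[Chain coverage]
\label{thm:cover}
Consider the complete tree or the pruned tree, assume
\eqref{eq:hyp}, and let $z$ be a reference. For the pruned tree,
assume also that all accepted commands are bounded by $2M$ and that
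$z$ is $\gamma$-robust with $\gamma\ge L_\G E$. Then the tree has a
chain $\y$ with
\[
  \|y_k-z\|_{I_k}\le E,\qquad 0\le k<K .
\]
\end{theorem}

Coverage and dominance together give the main result.

\begin{theorem}[Sparse tree optimality]
\label{thm:main}
Let the cost be recursively aggregated and let the predicates
separate. Assume \eqref{eq:hyp} with $s>0$, that all accepted
commands are bounded by $2M$, and that a $\gamma$-robust reference
exists, where $\gamma\ge L_\G E$. Then the pruned tree has at most
\[
  K\Bigl(\frac{8KM}{s}\Bigr)^{d}\Bigl(\frac{8M}{s}\Bigr)^{|R|-d}+1
\]
nodes. It has a leaf, and any cheapest leaf $p^*$ is feasible and
satisfies
\[
  J(p^*)\le J^*_{M,\gamma,\varepsilon}+L_JE .
\]
\end{theorem}

Theorem~5.17 of \citet{dh} has $(C_B+1)(\delta+s)$ in place of $E$,
both in the required margin and in the gap, and so follows from
Theorem~\ref{thm:main}. Their Theorems~5.10 and~5.11 follow from the
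case $s=0$ of Theorem~\ref{thm:cover}.

\begin{corollary}[Eroded coverage and optimality]
\label{cor:complete}
Assume \eqref{eq:hyp} with $s=0$, so that $E=(C_B+1)\delta$. Every
reference lies within $E$ of a leaf of the complete tree. Suppose
further that $J$ is any $L_J$-Lipschitz cost, that the predicates are
$L_\G$-Lipschitz, and that a $\gamma$-robust reference exists, where
$\gamma\ge L_\G E$. Then some feasible leaf costs at most
$J^*_{M,\gamma,\varepsilon}+L_JE$.
\end{corollary}

\begin{remark}
Under an interior condition, a tree whose \emph{branches} cover the
references at a fine scale has exponentially many nodes
\citep[Proposition~5.12]{dh}. Theorem~\ref{thm:cover} is consistent
with this. Distinct branches need distinct leaves, whereas many
chains can end at the same leaf.
\end{remark}

\subsection{Monotone Costs}

Neither Lemma~\ref{lem:dom} nor Theorem~\ref{thm:cover} uses the
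Lipschitz bound \eqref{eq:lip}. Any other comparison of $J(\y)$ with
$J(z)$ therefore gives a guarantee for the same search.

\begin{corollary}[Discounts, extrema, and arrival time]
\label{cor:monotone}
Keep the hypotheses of Theorem~\ref{thm:main}, but require only that
the cost be monotone. The size bound holds, and a cheapest leaf $p^*$
exists and is feasible. Moreover, with $\varphi$ the identity and
$L$-Lipschitz window costs $\ell_k$, the following hold.
\begin{itemize}
\item[(i)] If $\varrho_k(\sigma,y)=\sigma+\beta^k\ell_k(y)$ with
$0<\beta<1$, then
$J(p^*)\le J^*_{M,\gamma,\varepsilon}+LE/(1-\beta)$.
\item[(ii)] If $\varrho_k(\sigma,y)=\max\{\sigma,\ell_k(y)\}$, then
$J(p^*)\le J^*_{M,\gamma,\varepsilon}+LE$. The same holds with the
minimum.
\item[(iii)] Let $F\subseteq\R^{|R|}$ be a closed goal set, let
$\sigma_0=K+1$, and let
\[
  \varrho_k(\sigma,y)
  =\min\bigl(\{\sigma\}\cup\{t\in I_k:\jet y(t)\in F\}\bigr).
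\]
If $F$ contains the closed ball of radius $E$ about $\jet z(\tau)$
for some $\gamma$-robust reference $z$ and some $\tau\in[0,K]$, then
the jet of $p^*$ reaches $F$ by time $\tau$.
\end{itemize}
\end{corollary}

For the costs in (i) and (ii), the general gap $L_JE=KLE$ grows with
the horizon. The cost in (iii) is the minimum-time objective of
\citet[Example~4.1]{dh}. It can jump at a trajectory that grazes the
goal, and so lies outside the Lipschitz hypotheses in general.

\section{Conclusion}

We have reproved the near-optimality of dispersive forward tree
search by treating pruning as exact dynamic programming over chains.
The geometry is handled once for the complete and the pruned tree,
and the regularity of the cost enters only in the last comparison.
As in the original theorems, the dispersive command set is a
hypothesis and the benchmark is the smooth, eroded, robust optimum.
We do not revisit the constructions of command sets or the lower
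bound of \citet{dh}, which are separate results.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:dom} (Dominance)}

We have $\Sigma_0(p_0)=\Sigma_0(\y)$. If
$\Sigma_k(p_k)\le\Sigma_k(\y)$, then \eqref{eq:survivor} and
monotonicity give
\[
  \Sigma_{k+1}(p_{k+1})
  \le\varrho_k\bigl(\Sigma_k(p_k),y_k\bigr)
  \le\varrho_k\bigl(\Sigma_k(\y),y_k\bigr)
  =\Sigma_{k+1}(\y).
\]
At depth $K$, apply the nondecreasing map $\varphi$. \qed

\subsection{Proof of Theorem~\ref{thm:cover} (Chain Coverage)}

Put $\rho=\delta+s$. By \eqref{eq:hyp} and $\varepsilon\le L_\Psi M$,
\begin{equation}
\label{eq:room}
  C_B\rho\le\frac{\varepsilon}{2L_\Psi}\le\frac M2,
  \qquad\text{and so}\qquad
  E\le2C_B\rho\le M .
\end{equation}
Call a node $p\in V_k$ \emph{near} if $|\xi(p)-\jet z(k)|\le\rho$.
The root is near. It suffices to find, for each near node $p$ of
depth $k<K$, a candidate $p\oplus y$ with $\|y-z\|_{I_k}\le E$ whose
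survivor is near.

Let $\eta=\xi(p)-\jet z(k)$ and $v=z+Q_\eta(\cdot-k)$ on $I_k$. The
jet of $v$ runs from $\xi(p)$ to $\jet z(k+1)$. By
\eqref{eq:hermite}, the derivatives of $v_i-z_i$ of orders
$0,\dots,r_i$ are bounded by $C_B\rho\le\varepsilon/(2L_\Psi)$. Hence
$v$ is $M'$-smooth with $M'\le2M$, and Assumption~(iii) gives
$|u[v]-u[z]|\le\varepsilon/2$ almost everywhere. Since
$u[z]\in U^\varepsilon$, we get $v\in\Zc^{\varepsilon/2}_{M'}$.
Dispersion now supplies an accepted rollout $y$ from the end of $p$
with $\|y-v\|_{I_k}\le\delta$. Therefore
\begin{equation}
\label{eq:step}
  \|y-z\|_{I_k}\le\delta+C_B\rho=E,
  \qquad
  |\xi(p\oplus y)-\jet z(k+1)|\le\delta .
\end{equation}

In the complete tree every child is a candidate. In the pruned tree,
$g_k(y)\ge g_k(z|_{I_k})-L_\G E\ge\gamma-L_\G E\ge0$ for each
$g\in\G$. Also $|y_i^{(j)}|\le M+E\le2M$ for $1\le j<r_i$, while
$y^{(R)}$ is an accepted command and so is bounded by $2M$. Thus
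$p\oplus y$ is a candidate here too. By \eqref{eq:survivor} and
\eqref{eq:step}, the terminal jet of its survivor lies within
$s+\delta=\rho$ of $\jet z(k+1)$, so the survivor is near. \qed

\subsection{Proof of Theorem~\ref{thm:main} (Sparse Tree Optimality)}
\label{app:main}

\emph{Tree size.} Nodes of positive depth are $2M$-smooth. The $d$
coordinates of $\xi(p)$ of order zero therefore lie in fixed
intervals of length $4KM$, and the other $|R|-d$ lie in $[-2M,2M]$.
An interval of length $\lambda\ge2s$ meets at most
$\lambda/s+2\le2\lambda/s$ cells of width $s$, and $s\le M/2$ by
\eqref{eq:room}. So each of $V_1,\dots,V_K$ has at most
$(8KM/s)^d(8M/s)^{|R|-d}$ nodes, and the root adds one.

\smallskip
\emph{Optimality.} Let $z$ be any $\gamma$-robust reference, and let
$\y$ be its chain from Theorem~\ref{thm:cover}. The chain ends at a
leaf, so the finite set $V_K$ has a cheapest member $p^*$, which we
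fix independently of $z$. Every window of $p^*$ passed the tests
$g_k\ge0$, so $p^*$ is feasible. Lemma~\ref{lem:dom} gives
\begin{equation}
\label{eq:compare}
  J(p^*)\le J(\y).
\end{equation}
By \eqref{eq:lip}, the difference $|\Sigma_k(\y)-\Sigma_k(z)|$ starts
at zero and grows by at most $LE$ per window. Hence
$J(p^*)\le J(\y)\le J(z)+L_\varphi KLE$. Take the infimum over $z$.
\qed

\subsection{Proof of Corollary~\ref{cor:complete} (Eroded Coverage
and Optimality)}

The chains of the complete tree are its leaves, so
Theorem~\ref{thm:cover} is the first claim. A leaf $p$ within $E$ of
a $\gamma$-robust reference $z$ has $g(p)\ge\gamma-L_\G E\ge0$ for
all $g\in\G$, and $J(p)\le J(z)+L_JE$. The cheapest of the finitely
many feasible leaves obeys this cost bound for every such $z$. Take
the infimum. \qed

\subsection{Proof of Corollary~\ref{cor:monotone} (Discounts,
Extrema, and Arrival Time)}

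Up to and including \eqref{eq:compare}, Appendix~\ref{app:main} uses
only monotonicity of the cost. It remains to bound $J(\y)$. Since
$|\ell_k(y_k)-\ell_k(z|_{I_k})|\le LE$ for every $k$, the difference
$J(\y)-J(z)$ is at most $LE\sum_k\beta^k\le LE/(1-\beta)$ in (i) and
at most $LE$ in (ii). Take the infimum over $z$. In (iii), choose $k$
with $\tau\in I_k$. Then $\jet y_k(\tau)\in F$, so
$J(p^*)\le J(\y)\le\tau<\sigma_0$. Hence $J(p^*)$ is a time, no later
than $\tau$, at which the jet of $p^*$ lies in $F$. \qed

\end{document}
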